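# How long does a growing expert ensemble remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A growing ensemble guards against non-stationarity by giving a share β of its weight to a new expert in every epoch. If nothing changes, one hopes that the weight flows back to the oldest expert, which has seen the most data. We ask how long it keeps doing so.

We answer this in the borderline case of experts that fit two parameters, where the cost of relearning balances the number of places to restart. For a Gaussian mean in the plane, the oldest expert keeps nearly all the weight for exp((π+o(1))/√β) epochs and then loses it. The same law holds for two-parameter exponential families, with β multiplied by an explicit constant. It gives a sharp threshold, of order 1/ln²n, on the hazard rate at which a Bayesian changepoint filter can recognize that no change has occurred. Under a small discount on age, the logarithm of the memory is the first zero of a damped oscillator, and the memory is infinite beyond critical damping.

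## 1 Introduction

Jacobs, Shalizi and Clauset [11] forecast a non-stationary sequence by adding an expert every τ steps. The new expert is trained on the latest epoch and receives initial weight β. Part of the case for this design is that young experts catch a change, while old experts serve when there is none.

Regret bounds do not tell us whether the old experts are actually used. The oldest expert gives up a fraction β of its weight in every epoch and must win it back from a growing number of rivals. Some of those rivals will be lucky. We determine how long the oldest expert holds out on independent, identically distributed data, and the rate at which its weight then decays.

### 1.1 Prediction with a growing ensemble

Epochs are numbered 0, 1, 2, …, and epoch 0 is used only for training.

**Setup**
**Initialize** expert 0, trained on epoch 0, with weight 1.
**For** n = 1, 2, …

1. Each expert predicts the observations of epoch n in turn, learning as it goes.
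2. Each weight is multiplied by $e^{-\eta\cdot\text{loss}}$, and the weights are normalized. Let $w_n$ be the weight of expert 0 at this point.
3. All weights are multiplied by $1-\beta$. Expert n, trained on epoch n, enters with weight β.

This is the modified exponentially weighted average forecaster of [11], normalized as in the prediction rule of its Appendix A. We use logarithmic loss, with η = 1 unless stated otherwise.

**The data** Observations are i.i.d. from a two-parameter exponential family. Let $x_i\in\mathbb R^2$ be the sufficient statistic of epoch i, normalized to mean 0 and identity covariance. Choose the natural parameter so that the truth is θ = 0. The likelihood ratio of an epoch is then $e^{\langle\theta,x\rangle-\Lambda(\theta)}$, where $\Lambda(\theta)=|\theta|^2/2+O(|\theta|^3)$. We write $\mathbf E_\theta$ for expectation under θ.

The parameter set Θ is convex, with 0 in its interior. Either Θ is a compact subset of the interior of $\{\Lambda<\infty\}$, or $\Lambda(\theta)=|\theta|^2/2$ and $\Theta=\mathbb R^2$. In both cases the eigenvalues of $\nabla^2\Lambda$ are bounded away from 0 and ∞ on a convex neighborhood of Θ.

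**The experts** Expert s is the Bayesian predictor that starts from a density $q(\theta\mid x_s)$ on Θ. We assume that q is bounded. On some fixed ball about 0, we also assume that it is continuous in θ and at least $e^{-C(1+|x|^2)}$. The model enters the results only through
$$c=4\pi\,\mathbf E\,q(0\mid x_0).$$

Write $\ell=t-s$ and $S=x_{s+1}+\dots+x_t$. Over epochs $s+1,\dots,t$, the likelihood of expert s relative to the truth is
$$B(s,t)=\int_\Theta e^{\langle\theta,S\rangle-\ell\Lambda(\theta)}q(\theta\mid x_s)\,d\theta .$$

**Example 1 (running means)** The data are Gaussian in the plane with identity covariance. Each expert starts from the flat-prior posterior given its training epoch, so its forecast is centered on its running mean. Then $q(\cdot\mid x)=N(x,I)$, the constant is c = 1 for every τ, and
$$B(s,t)=\frac1{\ell+1}\exp\Big(\frac{|x_s+S|^2}{2(\ell+1)}-\frac{|x_s|^2}2\Big).\tag{1}$$

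**Example 2 (a common prior)** If q does not depend on x, the forecaster is the changepoint filter of Adams and MacKay [1] with hazard β, and $w_n$ is the posterior probability of no change. In any smooth parametrization, $c=4\pi q_*/(\tau\sqrt{\det I_*})$. Here $q_*$ is the prior density and $I_*$ is the Fisher information per observation, both at the truth. With a compactly supported prior, this covers three-letter alphabets and scalar Gaussian data of unknown mean and variance.

**Age discounts and the learning rate** We allow one more parameter α, and let expert s accumulate the factor
$$M(s,t)=(\ell+1)^{-\alpha}B(s,t)$$
in place of $B(s,t)$. The setup above is α = 0.

Nonzero α also arises from the learning rate. Suppose that the experts of Example 1 face noise of variance 1/η, and that the forecaster uses the matching learning rate η. Raising (1) to the power η and rescaling x gives exactly M with α = η − 1.

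### 1.2 Related results

**Theorem (see [4, Ch. 3] and [13, Prop. 1])** *Under logarithmic loss with η = 1, the regret of exponential weights to any expert is at most the logarithm of the reciprocal of its prior weight.*

Applied to sequences of experts, this bounds the regret to expert 0 by $(n-1)\ln\frac1{1-\beta}$. The actual regret is that bound plus $\ln w_n$, so our question concerns the slack in the bound. No forecaster beats the true distribution at a linear rate, so $w_n$ decays at an exponential rate of at most about β. This suggests a memory of at least 1/β epochs. The true memory is longer than any power of 1/β.

**Theorem (Hu, Mallein and Pain [9, Theorem 1.10(ii)])** *Start the continuous-time Derrida–Retaux model from the law $(1-\epsilon)\delta_0+\epsilon e^{-x}dx$ on $[0,\infty)$. As ε ↓ 0, its free energy is asymptotic to $C\epsilon^{2/3}\exp(-\pi/\sqrt{2\epsilon})$.*

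That model is a recursion on a random tree. We do not use the theorem, but we will find the same leading singularity, with ε = cβ/2.

## 2 The Memory of the Ensemble

Let $z=\beta/(1-\beta)$. A *path* from s to t is a sequence of cuts $s=t_0<\dots<t_k=t$, with segment lengths $\ell_j=t_j-t_{j-1}$. Define
$$Z(s,t)=\sum_{\text{paths}}z^{k-1}\prod_{j=1}^kM(t_{j-1},t_j).$$
By induction on n, we have $w_n=M(0,n)/Z(0,n)$, and expert s with $1\le s<n$ has weight $zZ(0,s)M(s,n)/Z(0,n)$.

For a small radius ρ, let $g(x)=\min_{|\theta|\le\rho}q(\theta\mid x)$. There are constants $c_0,C>0$ such that
$$c_0\,g(x_s)\le(\ell+1)^{1+\alpha}M(s,t)\le Ce^{C|S|^2/\ell}.\tag{2}$$
For the lower bound, integrate over $|\theta|\le\rho/\sqrt\ell$ and pair θ with −θ. For the upper bound, use $q\le C$ and $\Lambda(\theta)\ge|\theta|^2/C$.

The array $\ln(zZ(s,t))$ is stationary, ergodic and superadditive. By (2) and Kingman's theorem, $n^{-1}\ln Z(0,n)$ converges almost surely to a finite constant F. Also by (2), $n^{-1}\ln M(s,n)\to0$ for fixed s. The weight of every fixed expert is therefore $e^{-Fn+o(n)}$ almost surely. We call $F\ge0$ the *forgetting rate*.

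Put $\omega=\sqrt{c\beta}$, and for μ < 1 put
$$\Phi(\mu)=\int_0^\infty\frac{2\,dr}{r^2-2\mu r+1}.$$
Thus Φ(0) = π, and $\Phi(\mu)=2\arccos(-\mu)/\sqrt{1-\mu^2}$ for |μ| < 1.

**Theorem 1 (Memory of a growing ensemble)** *Let β → 0 and α/ω → μ ∈ ℝ.*

*(a) If μ < 1, let $T=\exp(\Phi(\mu)/\omega)$. Then $F=T^{-1+o(1)}$, and for every δ ∈ (0,1),*
$$\inf_{n\le T^{1-\delta}}\mathbf E\,w_n\to1,\qquad\sup_{n\ge T^{1+\delta}}\mathbf E\,w_n\to0 .$$
*In particular, for α = 0,*
$$F=\exp\Big(-\frac{\pi+o(1)}{\sqrt{c\beta}}\Big).$$

*(b) If μ > 1, then F = 0 for all small β, and $\inf_n\mathbf E\,w_n\to1$.*

A heuristic explains the square root. With d parameters, a segment typically contributes $\ell^{-d/2}$, and the sum over ℓ is borderline when d = 2. Typical values would give $\beta\sum_{\ell\le T}1/\ell\approx1$, and so predict that ln T has order 1/β.

This prediction overlooks lucky segments. A fluctuation of probability $e^{-u}$ multiplies a segment's weight by $e^u$, so all levels u up to about ln T contribute equally. The balance is therefore $\beta\ln^2T\approx1$. To find the constant, we must know which combinations of lucky segments occur next to one another, at all scales at once.

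Earlier analyses of growing ensembles [8, 11, 13, 14] bound regret on arbitrary sequences. On the Bayesian side, Barry and Hartigan [3] show that suitable priors approximately recover the true partition. Alami, Maillard and Féraud [2] control the false alarms of a restarted filter by tuning the weights of new forecasters. These works do not determine the rate or the threshold in Theorem 1.

The closest mathematics comes from disordered systems. Derrida and Retaux [6] predicted a singularity of this form for a hierarchical model of depinning. Its exponent was proved in [5], and a solvable version was analyzed in [9]. McCulloch and Nahum [12] relate a different Bayesian tracking problem to pinning.

The convolution equation in §3.1 and its exponential solution are those of [6, §3.2], and the tree recursion is a form of the painting scheme of [9]. Our work is to derive them, with matching bounds, for a forecaster that has no tree built into it. We also borrow scale-dependent penalties from multiscale testing [7] and truncated second moments from detection theory [10].

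## 3 Bounding the Memory

We describe a segment by its scale $h\approx\ln\ell$ and its strength $u\approx\ell|\theta|^2/2$. We first compute the volume of the patterns (h,u) that noise can imitate. We then show that the other patterns contribute little, and that these patterns contribute in full.

### 3.1 The volume of plausible patterns

Let $h,u\in[0,\infty)^k$ and $h_0\ge0$. For $A=\{a_1<\dots<a_r\}\subseteq\{1,\dots,k\}$, put $a_0=0$ and
$$D_{h_0}(A)=\sum_{i=1}^r\Big(\max_{a_{i-1}\le j\le a_i}h_j-h_{a_i}\Big),\qquad X_{h_0}(h,u)=\max_A\big(u(A)-D_{h_0}(A)\big),$$
where $u(A)=\sum_{j\in A}u_j$. The empty set is allowed, so $X_{h_0}\ge0$. The quantity D(A) is the cost of locating the segments in A, each to within its own length.

Give $[0,J]^k\times[0,\infty)^k$ the measure $e^{-\alpha\sum h_j}\,dh\,du$. For $x\ge0$, let $U_k(J,x)$ be the measure of $\{X_0\le x\}$, and let $V_k(J,x)$ be the measure of $\{X_J\le x\}$. Set $U_0=V_0=1$.

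**Lemma 2** *For ζ > 0, let ψ solve*
$$\psi''+\alpha\psi'+\tfrac\zeta2\psi=0,\qquad\psi(0)=1,\quad\psi'(0)=0.$$
*Let $J_*(\zeta,\alpha)\in(0,\infty]$ be its first positive zero, and let $p=-2\psi'/\psi$. If $J<J_*$, then*
$$\sum_k\zeta^kU_k(J,x)=e^{p(J)x},\qquad\sum_k\zeta^kV_k(J,x)=\frac{e^{p(J)x}}{\psi(J)^2}.$$
*If $J\ge J_*$, then $V_k(J,0)\ge\zeta^{-k}$ for every k.*

**Preliminaries** The function p solves $p'=\zeta-\alpha p+p^2/2$ with p(0) = 0, and $J_*$ is its blow-up time. Hence
$$J_*(\omega^2/2,\mu\omega)=\Phi(\mu)/\omega\qquad(\mu<1).\tag{3}$$
If $\alpha>\sqrt{2\zeta}$, then p stays below the smaller root of the quadratic, so $J_*=\infty$ and $p\le\alpha$. Finally, $p''=(p-\alpha)p'$ gives
$$p'(J)=\zeta e^{-\alpha J}\psi(J)^{-2}.\tag{4}$$

**Proof** Outside a null set, the $h_j$ are distinct. Let the largest be $h_{j^*}=b$. It splits the indices into a left part and a right part, which meet A in $A^-$ and $A^+$. Evaluating D within each part, the definition gives, for nonempty A,
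$$D_J(A)=J-b+D_b(A^-)+D_b(A^+),\qquad D_0(A)=D_0(A^-)+D_b(A^+).\tag{5}$$
Maximizing over A yields
$$X_J=\big(u_{j^*}+X_b^-+X_b^+-(J-b)\big)_+,\qquad X_0=u_{j^*}+X_0^-+X_b^+ .$$

Now integrate out $u_{j^*}$, using
$$(x-X^--X^+)_+=\int_0^x\mathbf 1\{X^-\le r\}\,\mathbf 1\{X^+\le x-r\}\,dr.$$
Write * for convolution in the second variable. The generating series U and V satisfy
$$V(J,x)=1+\zeta\int_0^Je^{-\alpha b}(V*V)(b,x+J-b)\,db,$$
$$U(J,x)=1+\zeta\int_0^Je^{-\alpha b}(U*V)(b,x)\,db.$$
These equations determine the coefficients recursively. In differential form they read
$$(\partial_J-\partial_x)V=\zeta e^{-\alpha J}\,V*V,\qquad\partial_JU=\zeta e^{-\alpha J}\,U*V,$$
with U = V = 1 at J = 0. The claimed expressions solve them, by (4) and $(\psi^{-2})'=p\psi^{-2}$.

It remains to check convergence. As a function of ζ, ψ(J) is entire of order at most 1/2 and equals 1 at ζ = 0. Its zeros are the eigenvalues $0<\zeta_1(J)<\zeta_2(J)<\cdots$ of the Sturm–Liouville problem
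$$-(e^{\alpha h}\psi')'=\tfrac\zeta2e^{\alpha h}\psi,\qquad\psi'(0)=\psi(J)=0.$$
By Sturm's comparison theorem, $\zeta_1$ decreases in J, and $\zeta<\zeta_1(J)$ exactly when $J<J_*(\zeta,\alpha)$. The claimed expressions are thus analytic for $|\zeta|<\zeta_1(J)$, which proves both identities.

By Hadamard's factorization, $\psi(J)^{-2}=\prod_i(1-\zeta/\zeta_i)^{-2}$. Its kth coefficient is at least $\zeta_1(J)^{-k}$, which proves the last claim. ∎

### 3.2 Retention of the oldest expert

**Theorem 3** *In the limit of Theorem 1, let $L=T^{1-\delta}$ if μ < 1, and L = ∞ if μ > 1. Then $F\le1/L$ for small β, and $\inf_{n\le L}\mathbf E\,w_n\to1$.*

**Preliminaries** We show that for some fixed κ > 1,
$$Y=\sum_{k\ge1}\ \sum_{0=t_0<\dots<t_k}(\kappa z)^ke^{-t_k/L}\prod_{j=1}^kM(t_{j-1},t_j)\longrightarrow0\quad\text{in probability.}\tag{6}$$

Fix a large K and then a small ε, and put λ = Kω. All estimates below are for small β. Constants in O(·) depend only on the model. Constants C may also depend on ε.

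*Step 1: a mixture of tests.* Take a segment of length ℓ with parameter θ ∈ Θ, and let $v=\lfloor\log_2\ell\rfloor$.

- Its *core* is its largest subinterval whose endpoints are multiples of $\Delta_v=\max(1,\lfloor\varepsilon2^v\rfloor)$. The core has length $\tilde\ell\ge(1-2\varepsilon)\ell$.
- Let $\nu\in\mathbb Z^2$ index the square of the grid $2^{-v/2}\mathbb Z^2$ that contains θ, and let $\tilde\theta$ be a fixed point of Θ in that square. Then $\ell|\theta-\tilde\theta|^2\le4$ and $|\nu|^2\le2\ell|\theta|^2+4$.

A *test* is a nonempty list of such triples (v, core, ν), coming from disjoint segments ordered from left to right. Its likelihood ratio G uses the parameter $\tilde\theta$ on each core and 0 elsewhere. Thus $\mathbf EG=1$.

Let N count the multiples of $\Delta_v$ after the left end of the previous core (or after 0), up to and including the left end of the present core. Given the earlier entries, an entry is determined by v, N, ν and one of at most 4/ε lengths. Give the entry the cost
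$$(1+\varepsilon)\ln(1+N)+\varepsilon v+\varepsilon|\nu|^2+C,$$
and add these costs along the list. For large C, the numbers $e^{-\text{cost}}$ sum to at most 1 over all tests. Hence
$$Q=1+\sum_{\text{tests}}e^{-\text{cost}}G$$
satisfies $Q\ge1$ and $\mathbf EQ\le2$. In particular $Q^\lambda\to1$ in probability, and it suffices to bound $\mathbf E[YQ^{-\lambda}]$.

*Step 2: one path.* Fix a path and parameters $\theta_1,\dots,\theta_k$. Let $S_j$ be the sum over segment j, and let
$$f=\prod_jq(\theta_j\mid x_{t_{j-1}})\,e^{\langle\theta_j,S_j\rangle-\ell_j\Lambda(\theta_j)}.$$
Each set A of segments gives a test with ratio $G_A$, and $Q^{-\lambda}\le e^{\lambda\,\text{cost}(A)}G_A^{-\lambda}$. For A = ∅ we take cost 0 and $G_A=1$. By independence of the epochs,
$$\mathbf E[fG_A^{-\lambda}]=\prod_{j=1}^k\mathbf E_{\theta'_{j-1}}q(\theta_j\mid x)\ \prod_{j\in A}e^{\tilde\ell_j[\Lambda(\theta_j-\lambda\tilde\theta_j)-\Lambda(\theta_j)+\lambda\Lambda(\tilde\theta_j)]},\tag{7}$$
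where $\theta'_0=0$ and each other $\theta'_j$ is either $\theta_j$ or $\theta_j-\lambda\tilde\theta_j$.

The function $\mathbf E_{\theta'}q(\theta\mid x)$ is bounded, and it tends to c/4π as $(\theta',\theta)\to0$. So, for a small radius ρ = ρ(ε), the first product in (7) is at most
$$\prod_j(1+\varepsilon)\frac c{4\pi}\,C^{\mathbf 1\{|\theta_j|>\rho\}}.\tag{8}$$

Let $\mathrm{KL}(\theta)=\langle\theta,\nabla\Lambda(\theta)\rangle-\Lambda(\theta)$. This is comparable to $|\theta|^2$ on Θ and asymptotic to $|\theta|^2/2$ at 0. By Taylor's theorem, the bracket in (7) is at most
$$-\lambda\mathrm{KL}(\theta_j)+O\big(\lambda|\theta_j-\tilde\theta_j|^2+\lambda^2|\tilde\theta_j|^2\big).$$
After absorbing the cost $\varepsilon|\nu_j|^2$, each $j\in A$ therefore contributes at most $e^{-\lambda(u_j-C)}$, where we set
$$u_j=\begin{cases}(1-O(\varepsilon))\,\ell_j|\theta_j|^2/2,&|\theta_j|\le\rho,\\ \ell_j|\theta_j|^2/C,&|\theta_j|>\rho,\end{cases}$$
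with fixed coefficients in both cases.

Change variables from $\theta_j$ to $u_j$. The jth factor of (8), times $d\theta_j$, becomes a measure with density at most
$$\frac c{2\ell_j}\Big(1+O(\varepsilon)+C\mathbf 1\{u_j\ge\ell_j/C\}\Big)\le(1+O(\varepsilon))\frac c{2\ell_j}\,C^{\mathbf 1\{\ell_j\le1/\beta\}}e^{C\beta u_j}.\tag{9}$$

*Step 3: from lengths to scales.* With the constant from (9), put
$$H_\ell=\sum_{i=1}^{\ell}\frac{C^{\mathbf 1\{i\le1/\beta\}}e^{-i/2L}}i,\qquad J=H_\infty\le\ln L+C\ln(1/\beta).$$
Represent the length $\ell_j$ by any $h_j\in(H_{\ell_j-1},H_{\ell_j}]$. The sum over $\ell_j$ then becomes an integral over $h_j\in(0,J)$. This uses the length factors in (9) and half of the discount exponent $t_k/L$.

We have $|h_j-\ln\ell_j|\le C\ln(1/\beta)+\ell_j/L$. Collect such errors in
$$\Gamma=Ck\ln(1/\beta)+Ct_k/L,$$
and note that $(\lambda+|\alpha|)\Gamma\le\varepsilon k+t_k/2L$.

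The left ends of segments $a_{i-1}$ and $a_i$ are at most $(a_i-a_{i-1})\ell_i^*$ apart, where $\ell_i^*=\max_{a_{i-1}\le j\le a_i}\ell_j$. For i = 1 we measure from 0 and set $\ell_0=0$. Thus
$$1+N_i\le C(a_i-a_{i-1})\,\ell_i^*/\ell_{a_i}.$$
We also have $\sum_i\ln(a_i-a_{i-1})\le k$ and $D_0(A)\le\sum_jh_j$. The remaining cost of A is therefore at most
$$D_0(A)+3\varepsilon\sum_jh_j+\Gamma.$$
For each (h,u), choose the set A that attains $X_0(h,u)$.

Two factors are left. The first is $\prod_j(\ell_j+1)^{-\alpha}\le\exp(-\alpha\sum h_j+|\alpha|\Gamma)$. For the second, $\sum u_j\le X_0+\sum h_j$ and β = o(ω) give
$$C\beta\sum u_j\le\lambda X_0/2+\lambda\varepsilon\sum h_j.$$

*Step 4: summation.* Put $\zeta'=\kappa(1+O(\varepsilon))\omega^2/2$ and $\alpha'=\alpha-4K\varepsilon\omega$. Let p be the function of Lemma 2 for $(\zeta',\alpha')$. Steps 2 and 3 give
$$\begin{aligned}\mathbf E[YQ^{-\lambda}]&\le\sum_{k\ge1}\zeta'^k\int e^{-\alpha'\sum h_j-\lambda X_0/2}\,dh\,du\\&=\frac\lambda2\int_0^\infty e^{-\lambda x/2}\big(e^{p(J)x}-1\big)\,dx=\frac{p(J)}{\lambda/2-p(J)},\end{aligned}$$
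provided that p exists on [0,J] and $p(J)<\lambda/2$. For J = ∞ we use monotone convergence.

If κ − 1, ε and Kε are small enough, then $p(J)\le P\omega$ for a constant P independent of K. For μ > 1 this follows from $p\le\alpha'$. For μ < 1 it follows from $\limsup\omega J\le(1-\delta)\Phi(\mu)$, equation (3), and continuous dependence of the rescaled differential equation on its parameters.

Hence $\limsup\mathbf E[YQ^{-\lambda}]\le P/(K/2-P)$. Since K can be taken arbitrarily large with κ fixed, (6) follows.

**Proof** By (6), Y is finite with positive probability for small β. Since $n^{-1}\ln Z(0,n)\to F$ almost surely, this forces $F\le1/L$.

Extend the data to negative indices. Let $Y'_n$ be the analogue of Y for paths ending at n, discounted by their total length. Its law does not depend on n. The bound (8) is symmetric in the segments, so the same argument applies with the tests read from right to left. Hence $Y'_n\to0$ in probability.

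Next, with probability at least $1-CR^{-3}$, every subinterval of (0,n] satisfies
$$|S|^2/\ell\le R\sqrt{n/\ell}.\tag{10}$$
To see this, cover the intervals with $n2^{-i-1}<\ell\le n2^{-i}$ by $O(2^i)$ windows of length $O(n2^{-i})$. Doob's inequality for sixth moments bounds the failure probability at this scale by $C2^i(R2^{i/2})^{-3}$, and we sum over i.

A path from 0 to n with k segments has a longest segment, of length at least n/k. By (2) and (10), its factor M is at most
$$Cn^{-1-\alpha}k^2e^{CR\sqrt k}\le C_R\,n^{-1-\alpha}\kappa^{k-1}.$$
Split each path with k ≥ 2 at its first longest segment. For $n\le L$ this gives
$$Z(0,n)-M(0,n)\le C_R\,n^{-1-\alpha}\big[(1+eY)(1+eY'_n)-1\big].$$
Divide by $M(0,n)\ge c_0g(x_0)(n+1)^{-1-\alpha}$. Letting β → 0 and then R → ∞ shows that $1/w_n-1\to0$ in probability, uniformly in $n\le L$. ∎

### 3.3 Loss of the oldest expert

**Theorem 4** *In the limit of Theorem 1 with μ < 1, let*
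$$J=(1+\delta)\Phi(\mu)/\omega,\qquad k=\lfloor J^{1/4}\rfloor,\qquad m=\lceil3(k+1)e^J\rceil.$$
*Then $F\ge1/m$ for small β, and $\sup_{n>m}\mathbf E\,w_n\to0$.*

**Preliminaries** We show that the cuts in one block of m epochs more than pay for a long connecting segment. That is,
$$\Omega=m^{-1-\alpha}\sum_{1\le s<t\le m}z^2Z(s,t)\,g(x_t)\longrightarrow\infty\quad\text{in probability.}\tag{11}$$
By (3) and Lemma 2, there is a fixed κ > 1 with $V_k(J,0)\ge(2\kappa/\omega^2)^k$. Fix the radius ρ in the definition of g so that $\mathbf Eg\ge\kappa^{-1/2}c/4\pi$. Note that αJ is bounded.

*Step 1: adding slack.* Let $\sigma=J^{2/3}$. Let $\mathcal G$ be the set of $(h,u)\in[\sigma,J]^k\times[0,\infty)^k$ such that
$$u(A)+\sigma|A|\le D_J(A)\quad\text{for all }A.\tag{12}$$
We claim that its measure, in the sense of §3.1, satisfies $|\mathcal G|\ge(1-o(1))^kV_k(J,0)$.

Fix the ordering of the $h_j$. Each $D_J(A)$ is then affine in h. At the point $h^*_j=J\,\mathrm{rank}(h_j)/(k+1)$, induction using (5) gives $D_J(A)\ge|A|J/(k+1)$.

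Let $\gamma=(k+1)\sigma/J$, which tends to 0. The map
$$(h,u)\mapsto\big((1-\gamma)h+\gamma h^*,\ (1-\gamma)u\big)$$
preserves the ordering and sends $\{X_J=0\}$ into $\mathcal G$. Its Jacobian is $(1-\gamma)^{2k}$, and it changes the density by a factor of at most $e^{|\alpha|\gamma Jk}$. This proves the claim.

*Step 2: a random path.* Draw (h,u) from the normalized measure on $\mathcal G$, and set $h_0=J$. For $0\le j\le k$, let
$$\ell_j=\lceil e^{h_j+\xi_j}\rceil,\qquad t_j=\ell_0+\dots+\ell_j,$$
where the $\xi_j$ are independent and uniform on [0,1]. Then $t_k\le m$. Given (h,u), the lengths are independent, $\ell_j\le3e^{h_j}$, and every atom of $\ell_j$ has mass at most $2e^{-h_j}$.

For j ≥ 1, give $\theta_j$ an independent uniform direction, with $\ell_j|\theta_j|^2/2=u_j$. By (12), $u_j\le J$, so $|\theta_j|^2\le2Je^{-\sigma}\to0$. With respect to counting and Lebesgue measure, the cuts and parameters have joint density at most
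$$\frac{2e^{-J}}{|\mathcal G|}\prod_{j=1}^k\frac{(1+o(1))(\ell_j+1)^{-\alpha}}{2\pi}.\tag{13}$$

Let $G_j=e^{\langle\theta_j,S_j\rangle-\ell_j\Lambda(\theta_j)}$, and define
$$f_0=\frac{g(x_{t_0})}{\mathbf Eg},\qquad f_j=\frac{G_j\,g(x_{t_j})}{\mathbf E_{\theta_j}g},\qquad f=\prod_{j=0}^kf_j .$$
These factors depend on disjoint sets of epochs, and each has mean 1. Let $\bar f$ equal f when $\ln G_j\le u_j+\sigma/2$ for all j ≥ 1, and 0 otherwise. Let W be the average of $\bar f$ over the random path and parameters, with the data held fixed.

Since $q(\theta_j\mid x)\ge g(x)$, the bound (13) gives
$$m^{1+\alpha}\Omega\ge C^{-1}z\,e^J|\mathcal G|\big((2\pi-o(1))\,z\,\mathbf Eg\big)^kW\ge C^{-1}z\,e^J\big(\sqrt\kappa-o(1)\big)^kW .$$
Here $m^{1+\alpha}\le Cke^J$, and z has order $J^{-2}$. As $k=\lfloor J^{1/4}\rfloor$, the claim (11) follows once we show that W → 1 in probability.

*Step 3: the first moment.* Under $\theta_j$, the variable $\ln G_j$ has mean $u_j+o(1)$ and variance at most CJ. Also $f_j\le CG_j$. Chebyshev's inequality gives
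$$1\ge\mathbf EW\ge1-CkJ/\sigma^2\to1.$$

*Step 4: the second moment.* Take a second, independent path with its parameters, marked by primes. We have $\mathbf E[\bar f\bar f']\le\mathbf E'[\bar f]$, where $\mathbf E'$ denotes expectation under the density $f'$. Under that density the epochs are independent. Each epoch other than a primed cut follows the parameter of its primed segment, or 0 if it lies in none.

Call $j\in\{1,\dots,k\}$ *close* if $t_{j-1}$ is within $J^3\ell_j$ of a primed cut. If j is close, we bound its truncated factor by $Ce^{u_j+\sigma/2}$.

If j is not close, the epochs $t_{j-1},\dots,t_j$ all follow one parameter θ′. Either θ′ = 0, or its segment is longer than $J^3\ell_j$. In both cases $|\theta'|^2\le2/(J^2\ell_j)$. Since g is bounded, $\mathbf E_\theta g$ is Lipschitz near 0, and so
$$\mathbf E'f_j=e^{\ell_j[\Lambda(\theta_j+\theta')-\Lambda(\theta_j)-\Lambda(\theta')]}\,\frac{\mathbf E_{\theta_j+\theta'}g}{\mathbf E_{\theta_j}g}\le e^{C\ell_j|\theta_j||\theta'|+C|\theta'|}\le e^{C/\sqrt J}.$$
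The factor $f_0$ obeys the same bound if 1 is not close, and it is at most C otherwise. Therefore
$$\mathbf E[\bar f\bar f']\le e^{Ck/\sqrt J}\prod_{j\text{ close}}Ce^{u_j+\sigma/2}.\tag{14}$$

Now fix the primed path, the pattern (h,u), and a set $A=\{a_1<\dots<a_r\}$. If $a_i$ is close, then $t_{a_i-1}$ lies in a fixed set of at most $7(k+1)J^3e^{h_{a_i}}$ integers.

Condition on the lengths with index below $a_{i-1}$, which determine the corresponding events for $a_1,\dots,a_{i-1}$. The sum $t_{a_i-1}$ still contains the independent lengths $\ell_j$ with $a_{i-1}\le j<a_i$. Each of its conditional atoms therefore has mass at most $2e^{-h_j}$ for every such j. The conditional probability of landing in the fixed set is thus at most
$$J^4\exp\Big(h_{a_i}-\max_{a_{i-1}\le j\le a_i}h_j\Big).$$
(If the maximum is attained at $a_i$, this bound is trivial.) Multiplying over i and using (12),
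$$\mathbf P(\text{every }j\in A\text{ is close})\le J^{4|A|}e^{-D_J(A)}\le J^{4|A|}e^{-u(A)-\sigma|A|}.$$
Summing (14) over the possible sets of close indices gives
$$\mathbf EW^2\le e^{Ck/\sqrt J}\big(1+CJ^4e^{-\sigma/2}\big)^k\to1 .$$
So W → 1 in probability, and (11) holds.

**Proof** Divide the epochs 1, 2, … into blocks of length m. The translates of Ω to these blocks are i.i.d. Fix $K\ge16e^2$, and call a block *good* if its translate satisfies $c_0\Omega\ge K$. By (11), a block is good with probability tending to 1.

Let n > m and $N=\lceil n/m\rceil-1$. Suppose that the good blocks among the first N are $i_1<\dots<i_r$, and put $i_0=0$ and $i_{r+1}=N+1$. In Z(0,n), keep only the paths that have at least two cuts in each good block and no other interior cuts.

The jth connecting segment satisfies
$$\ell+1\le(i_j-i_{j-1}+1)m\le2^{\,i_j-i_{j-1}}m.$$
Apply the lower bound in (2) to these segments. Since $0<1+\alpha\le2$, we obtain
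$$Z(0,n)\ge c_0\,g(x_0)\,m^{-1-\alpha}\,4^{-(N+1)}K^r.\tag{15}$$
For small β, the law of large numbers gives $\liminf r/N\ge1/2$. Hence $F\ge(\tfrac12\ln K-\ln4)/m\ge1/m$.

By Markov's inequality, $r\ge N/2$ with probability tending to 1, uniformly in N. On that event, (2) and (15) give
$$w_n\le\frac{C\exp\big(C|x_1+\dots+x_n|^2/n\big)}{g(x_0)\sqrt K}.$$
The numerator is bounded in probability uniformly in n, and K is arbitrary. This proves the second claim. ∎

Since δ is arbitrary and ln m ∼ J, Theorems 3 and 4 together prove Theorem 1.

### 3.4 Corollary: Setting β and η

**Corollary 5** *(i) Let α = 0, and run the ensemble for n epochs with initial weight $\beta_n$. Then, in probability,*
$$w_n\to1\ \text{ if }\ \limsup\,\beta_n\ln^2n<\pi^2/c,\qquad w_n\to0\ \text{ if }\ \liminf\,\beta_n\ln^2n>\pi^2/c .$$

*(ii) In Example 1, with noise variance 1/η and learning rate η, let $\beta_c(\eta)=\inf\{\beta:F>0\}$. Then $\beta_c(\eta)\sim(\eta-1)^2$ as η ↓ 1.*

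**Preliminaries** The sum Z(0,n) is nondecreasing in β. Hence $w_n$ is nonincreasing in β, and F is nondecreasing.

**Proof** For (i), monotonicity reduces the claim to $\beta_n=b/\ln^2n$ with $b\ne\pi^2/c$. Then $\ln n=(\sqrt{cb}/\pi)\ln T$, and Theorem 1(a) applies.

For (ii), take α = η − 1 and $\beta=\alpha^2/\mu^2$, and recall that c = 1. For η near 1, Theorem 1 gives F = 0 when μ > 1, and F > 0 when 0 < μ < 1. ∎

## 4 Conclusion

On i.i.d. data, a growing ensemble of two-parameter Bayesian experts relies on its oldest member for $\exp((\pi+o(1))/\sqrt{c\beta})$ epochs. This is far longer than the 1/β suggested by the prior, and far shorter than typical losses would suggest. The oldest expert is displaced by nested runs of lucky younger experts, whose total weight follows the Derrida–Retaux equation.

Over a horizon of n epochs, the initial weight can therefore be nearly as large as $\pi^2/(c\ln^2n)$ while the oldest expert keeps almost all the weight. The constant cannot be increased.

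## 5 Future work

We have not quantified the o(1) terms, and they may decay slowly. The polynomial prefactor found in [9] suggests what a finer expansion might look like.

Our analysis of the learning rate takes η → 1 together with β → 0. It leaves open the boundary μ = 1 and the behavior near $\beta_c(\eta)$ for fixed η > 1. It also requires the learning rate to match the noise. A mismatch weights the strengths u exponentially, and we do not have a closed form for the resulting volume.

## References

[1] R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

[2] R. Alami, O.-A. Maillard, and R. Féraud. Restarted Bayesian online change-point detector achieves optimal detection delay. In *ICML*, 2020.

[3] D. Barry and J. A. Hartigan. Product partition models for change point problems. *Annals of Statistics*, 20:260–279, 1992.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

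[5] X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits, and Z. Shi. The Derrida–Retaux conjecture on recursive models. *Annals of Probability*, 49, 2021.

[6] B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. *Journal of Statistical Physics*, 156, 2014. arXiv:1401.6919.

[7] L. Dümbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29, 2001.

[8] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

[9] Y. Hu, B. Mallein, and M. Pain. An exactly solvable continuous-time Derrida–Retaux model. *Communications in Mathematical Physics*, 375, 2020. arXiv:1811.08749.

[10] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] A. Jacobs, C. Shalizi, and A. Clauset. Adapting to non-stationarity with growing expert ensembles. Manuscript, 2010.

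[12] E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

[13] J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. In *ALT*, 2017. arXiv:1708.09811.

[14] C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner, and A. Clauset. Adapting to non-stationarity with growing expert ensembles. arXiv:1103.0949, 2011.
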